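# Recovering a generically regularized equilibrium problem in ℝᵈ from d + 1 residual functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-adaptive methods for split equilibrium problems use the residual vector $(I-T_r)x$ of a resolvent as if it were the gradient of $\psi_r(x)=\frac12\|(I-T_r)x\|^2$. This identity holds everywhere only for projections. We ask whether the scalar functions $\psi_r$ determine the vector by some other rule, and how many values of $r$ are needed.

Take any maximal monotone operator on $\mathbb R^d$ and any $d+1$ distinct parameters. We prove that, after regularization by almost any convex polynomial of degree at most $2d+2$, the $d+1$ residual functions determine the operator among all maximal monotone operators. No smoothness is assumed. For $d\ge2$ the number is optimal, since any $d$ given parameters fail on a nonempty open set of smooth strongly monotone operators. In contrast, after a Baire-generic Lipschitz convex regularization, one residual function suffices in every separable Hilbert space.

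**Keywords:** Equilibrium problem; Resolvent; Residual function; Maximal monotone operator; Determination theorem

## 1 Introduction

Let $C$ and $D$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$. Let $A:H_1\to H_2$ be bounded and linear, and let $f$ and $g$ be monotone bifunctions on $C$ and $D$. The split equilibrium problem (SEP) of He [1] asks for $x^*\in C$ such that

$$f(x^*,y)\ge0,\quad\forall y\in C,\tag{1}$$

and such that $Ax^*\in D$ satisfies

$$g(Ax^*,z)\ge0,\quad\forall z\in D.\tag{2}$$

Write $T_r^f$ and $T_r^g$ for the resolvents with parameter $r>0$. Following an idea of López et al. [3], Mekruksavanich et al. [2] built a step size for the SEP from the *residual functions*

$$\psi_r(x)=\tfrac12\|(I-T_r^f)x\|^2,\qquad\omega_r(x)=\tfrac12\|(I-T_r^g)Ax\|^2\tag{3}$$

and the vector fields

$$(I-T_r^f)x,\qquad A^*(I-T_r^g)Ax,\tag{4}$$

with $r$ varying along the iteration. They denote the fields (4) by $\nabla\psi$ and $\nabla\omega$, while warning that these need not be the actual gradients. In fact, by a theorem of Zarantonello [4], $\nabla\psi_r=I-T_r^f$ holds at every point only when $T_r^f$ is a metric projection.

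This raises the question studied here. *If differentiation does not recover the vectors (4) from the scalars (3), does anything? How many values of $r$ does it take?*

For convex minimization the answer is known. In 2018, Boulmezaoud, Cieutat and Daniilidis [5] proved that convex $C^2$ functions $P_1,P_2$ that are bounded below satisfy

$$\|\nabla P_1\|=\|\nabla P_2\|\quad\Longrightarrow\quad\nabla P_1=\nabla P_2.\tag{5}$$

In 2021, Pérez-Aros, Salas and Vilches [6] removed the smoothness assumption. Applied to Moreau envelopes, their theorem shows that one function $\psi_r$ determines the resolvent *among subdifferentials of convex functions that are bounded below*; see also Vilches [7]. Later work treats metric spaces [8], Banach spaces [9] and stability [10].

These results compare two objects that both come from a potential. An equilibrium problem need not have one, and then even the whole family $(\psi_r)_{r>0}$ can fail to determine the resolvent (Example 4.1). We show that generic regularization removes this failure, and we find the number of parameters required. Our results are as follows.

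1. For every maximal monotone operator on $\mathbb R^d$, any $d+1$ prescribed parameters suffice after almost every convex polynomial regularization of degree at most $2d+2$. The competing operator is an arbitrary maximal monotone one (Theorem 3.1).
2. For $d\ge2$, the number $d+1$ cannot be replaced by $d$. For $C^2$ operators, fewer than $d$ parameters fail after almost every such regularization (Theorem 3.5).
3. Suppose that $g$ comes from a $C^2$ strongly monotone operator on $\mathbb R^d$, that $A\neq0$, and that some resolvent does not map $\operatorname{ran}A$ into itself. Then all the functions $\omega_r$ together do not determine the second field in (4) (Theorem 3.6).
4. In a separable Hilbert space, a Baire-generic Lipschitz convex regularization makes the gradient formula true on a dense open set, and one parameter suffices (Theorem 3.7).

Several techniques are borrowed. Polynomial perturbation combined with a dimension count comes from the embedding theory of Sauer, Yorke and Casdagli [11]. In that theory, Barański, Gutman and Śpiewak [12] showed that $d+1$ measurements can replace $2d+1$ if a null set is ignored. Our lower bound divides out a trivial branch of solutions, as in Crandall and Rabinowitz [13]. Baire-generic properties of resolvents were studied by Wang [14].

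The additional difficulty here is that the dimension count can degenerate for nonsmooth operators. We show that it degenerates only where the gradient formula holds in the direction of the residual, and that one residual function is enough at such points.

Section 2 collects definitions and lemmas. Section 3 proves the main theorems, Section 4 gives examples and applications, and Section 5 concludes.

## 2 Preliminaries

A bifunction $f:C\times C\to\mathbb R$ is always assumed to satisfy the usual conditions:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Its resolvent $T_r^fx$ is the unique $z\in C$ with $f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. For a maximal monotone operator $M$ on a real Hilbert space $H$, put

$$T_r^M=(I+rM)^{-1},\qquad M_r=\frac{I-T_r^M}{r},\qquad\psi_r^M(x)=\tfrac12\|x-T_r^Mx\|^2,\qquad\omega_r^M=\psi_r^M\circ A.$$

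**Lemma 2.1** ([15–17]) *The following statements hold.*

1. *Put $M_fx=\{w:f(x,y)\ge\langle w,y-x\rangle\ \forall y\in C\}$ for $x\in C$, and $M_fx=\emptyset$ otherwise. Then $M_f$ is maximal monotone, its zeros are the solutions of (1), and $T_r^f=T_r^{M_f}$.*
2. *For each $r>0$, the map $M\mapsto T_r^M$ is a bijection from the maximal monotone operators onto the firmly nonexpansive self-maps of $H$. The map $I-2T_r^M$ is nonexpansive, and*
$$w\in My\iff T_r^M(y+rw)=y.\tag{6}$$
3. *If $M$ is maximal monotone and $Q:H\to\mathbb R$ is convex and continuous, then $M^Q:=M+\partial Q$ is maximal monotone.*

By maximality, $(M_f)^Q$ is the operator of the regularized bifunction $f(x,y)+Q(y)-Q(x)$. We may therefore work with operators throughout.

**Definition 2.2** A maximal monotone operator $M$ is *determined by* a set $R\subset(0,\infty)$ if the only maximal monotone operator $N$ on $H$ with $\psi_r^N=\psi_r^M$ for all $r\in R$ is $N=M$.

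**Lemma 2.3** *Let $M,N$ be maximal monotone with $\psi_r^M=\psi_r^N$. Suppose that $x$ and $p=x-T_r^Mx$ satisfy*

$$T_r^M(x+tp)=T_r^Mx+o(t)\quad\text{as }t\downarrow0.\tag{7}$$

*Then $T_r^Nx=T_r^Mx$.*

*Proof* Let $\psi$ be the common residual function and let $q=x-T_r^Nx$, so that $\|q\|=\|p\|$. By (7),

$$\psi(x+tp)=\psi(x)+t\|p\|^2+o(t).$$

Since $I-2T_r^N$ is nonexpansive, $(I-T_r^N)(x+tp)=q+\frac t2p+\frac t2u_t$ with $\|u_t\|\le\|p\|$. Hence

$$\psi(x+tp)\le\psi(x)+\tfrac t2\langle q,p\rangle+\tfrac t2\|p\|^2+O(t^2).$$

Comparison gives $\langle q,p\rangle\ge\|p\|^2=\|q\|^2$, so $q=p$. □

**Lemma 2.4** *Let $G:\mathbb R^k\to\mathbb R^l$ be any map, where $k\ge l$. Let $Z$ be the set of its zeros at which it is differentiable with surjective derivative. Then $Z$ is a countable union of Lipschitz images of subsets of $\mathbb R^{k-l}$.*

*Proof* Let $p\in Z$. Some coordinate projection $\pi:\mathbb R^k\to\mathbb R^{k-l}$ makes the linear map $(\pi,G'(p))$ invertible. For zeros $q$ of $G$ we have $G'(p)(q-p)=o(\|q-p\|)$. So there is an integer $j$ such that

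$$\|q-p\|\le j\|\pi q-\pi p\|\quad\text{for all zeros }q\text{ with }\|q-p\|\le1/j.$$

Group the points of $Z$ according to $(\pi,j)$, and cut each group into countably many pieces of diameter at most $1/j$. On each piece, $\pi$ has a Lipschitz inverse. □

Let $\mathcal P$ be the space of real polynomials on $\mathbb R^d$ of degree at most $2d+2$, equipped with Lebesgue measure. Let $\mathcal P_+$ be the cone of its convex members.

**Lemma 2.5** *The cone $\mathcal P_+$ has nonempty interior, and almost every $Q\in\mathcal P_+$ is strongly convex. For distinct $z_0,\dots,z_d\in\mathbb R^d$, the linear map $Q\mapsto(\nabla Q(z_i))_{i=0}^d$ maps $\mathcal P$ onto $(\mathbb R^d)^{d+1}$.*

*Proof* The Hessian of $(1+\|x\|^2)^{d+1}$ is at least $2(1+\|x\|^2)^dI$. This dominates the Hessian of every member of $\mathcal P$ with small coefficients, so $\mathcal P_+$ has an interior point. The boundary of a convex set is null. If $Q$ is an interior point, then $Q-\varepsilon\|\cdot\|^2$ is convex for some $\varepsilon>0$. Finally,

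$$Q(x)=\sum_{i=0}^d\langle b_i,x-z_i\rangle\prod_{j\ne i}\frac{\|x-z_j\|^2}{\|z_i-z_j\|^2}$$

has degree at most $2d+1$ and satisfies $\nabla Q(z_i)=b_i$. □

## 3 Results

We begin with the upper bound. Since $\mathcal P_+$ is a cone, it applies to arbitrarily small regularizers.

**Theorem 3.1** *Let $M$ be any maximal monotone operator on $\mathbb R^d$, and let $r_0,\dots,r_d>0$ be distinct. For almost every $Q\in\mathcal P_+$, the following hold.*

1. *The operator $M^Q$ is determined by $\{r_0,\dots,r_d\}$.*
2. *If $M:\mathbb R^d\to\mathbb R^d$ is of class $C^1$, then for almost every $x$ the system*
$$\psi_{r_i}^{M^Q}\big(x+(r_i-r_0)w\big)=\tfrac12r_i^2\|w\|^2,\qquad i=0,\dots,d,\tag{8}$$
*has exactly one solution $w$, and $(I-T_{r_0}^{M^Q})x=r_0w$.*

*Proof* Put $J=T_1^M$ and $n=\dim\mathcal P$. We use four steps.

*Step 1. Choice of $Q$.* For $y,w,s_0,\dots,s_d\in\mathbb R^d$ and $Q\in\mathcal P$, write

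$$z_i=Js_i,\qquad v_i=w+\frac{y-z_i}{r_i},$$

and consider the equations

$$\|v_i\|^2-\|w\|^2=0,\qquad i=0,\dots,d,\tag{9}$$

$$\nabla Q(z_i)+s_i-z_i-v_i=0,\qquad i=0,\dots,d.\tag{10}$$

Call a solution *regular* if the $z_i$ are distinct and, for every $i$, the map $J$ is differentiable at $s_i$ with $\langle J'(s_i)v_i,v_i\rangle\ne0$.

At a regular solution, the left sides of (9)–(10) are differentiable in $(y,w,s_0,\dots,s_d,Q)$. Moving $s_i$ in the direction $v_i$ changes the $i$th expression in (9) at the nonzero rate $-2r_i^{-1}\langle J'(s_i)v_i,v_i\rangle$, and it does not affect the other expressions in (9). Moving $Q$ does not affect (9) and, by Lemma 2.5, produces an arbitrary change in (10). Thus the derivative is surjective.

There are $2d+d(d+1)+n$ scalar unknowns and $(d+1)+d(d+1)$ scalar equations. By Lemma 2.4, the regular solutions form a countable union of Lipschitz images of subsets of $\mathbb R^{n+d-1}$. Their image under

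$$(y,w,s_0,\dots,s_d,Q)\mapsto(y+r_0w,Q)$$

is therefore null in $\mathbb R^d\times\mathcal P$. By Fubini's theorem, its section $E_Q\subset\mathbb R^d$ is null for almost every $Q$. Fix such a $Q\in\mathcal P_+$, and write $T_r$ and $\psi_r$ for the resolvents and residual functions of $M^Q$.

*Step 2. Solutions that are not regular.* Call $(y,w)$ *admissible* if

$$\psi_{r_i}(y+r_iw)=\tfrac12r_i^2\|w\|^2,\qquad i=0,\dots,d.$$

For such a pair, define

$$x_i=y+r_iw,\quad z_i=T_{r_i}x_i,\quad v_i=\frac{x_i-z_i}{r_i},\quad s_i=z_i+v_i-\nabla Q(z_i).\tag{11}$$

By (6), $v_i\in M^Qz_i$, and hence $Js_i=z_i$. So (11) gives a solution of (9)–(10). Suppose that $x_0\notin E_Q$ and that $J$ is differentiable at every $s_i$. The solution is then not regular, which leaves two cases.

*Case 1: $z_i=z_j=z$ for some $i\ne j$.* By (9), the equality

$$\|y-z\|^2+2r\langle w,y-z\rangle=0$$

holds for both $r=r_i$ and $r=r_j$. Hence $y=z$ and $w=v_i\in M^Qy$.

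*Case 2: $\langle J'(s_i)v_i,v_i\rangle=0$ for some $i$.* Firm nonexpansiveness gives $\|J'(s_i)v_i\|^2\le\langle J'(s_i)v_i,v_i\rangle$, so $J'(s_i)v_i=0$. Therefore

$$z(t):=J(s_i+tv_i)=z_i+o(t),$$

$$v(t):=s_i+tv_i-z(t)+\nabla Q(z(t))=(1+t)v_i+o(t).$$

Since $v(t)\in M^Qz(t)$, the resolvent $T_{r_i}$ takes the value $z(t)$ at the point

$$z(t)+r_iv(t)=x_i+t(x_i-z_i)+o(t).$$

As $T_{r_i}$ is nonexpansive, condition (7) holds for $M^Q$ at $x_i$ with parameter $r_i$.

*Step 3. Proof of statement 1.* Let $N$ be maximal monotone with $\psi_{r_i}^N=\psi_{r_i}$ for all $i$. For $x\in\mathbb R^d$, put $y=T_{r_0}^Nx$ and $w=N_{r_0}x$. By (6), the pair $(y,w)$ is admissible, $x_0=x$, and $T_{r_i}^Nx_i=y$ for every $i$.

For each $i$, the point $x$ is a locally Lipschitz function of $s_i$, because

$$x_i=Js_i+r_i\big(s_i-Js_i+\nabla Q(Js_i)\big),\qquad x=T_{r_i}^Nx_i+r_0N_{r_i}x_i.$$

Locally Lipschitz self-maps of $\mathbb R^d$ send null sets to null sets. By Rademacher's theorem, for almost every $x$ the map $J$ is therefore differentiable at all the $s_i$, and $x\notin E_Q$.

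Step 2 applies to each such $x$. In Case 1 we have $w\in M^Qy$. In Case 2, Lemma 2.3 gives $y=T_{r_i}^Nx_i=z_i$, so again $w=v_i\in M^Qy$. Thus $T_{r_0}x=y=T_{r_0}^Nx$ for almost every $x$, and by continuity for every $x$. Hence $N=M^Q$.

*Step 4. Proof of statement 2.* By (6), $w=(x-T_{r_0}x)/r_0$ solves (8). Conversely, let $x\notin E_Q$, let $w$ solve (8), and put $y=x-r_0w$. Then $(y,w)$ is admissible. Since $M$ is $C^1$, the derivative $J'$ exists and is invertible everywhere, so Step 2 applies. Case 2 now forces $v_i=0$, and then $w=0$ and $y=z_i$. In both cases $w\in M^Qy$, that is, $T_{r_0}x=x-r_0w$. □

For the lower bounds we use the following setting.

**Condition 3.2** The operator $M:\mathbb R^d\to\mathbb R^d$ is strongly monotone and of class $C^2$.

Under this condition, $K=M^{-1}$ is a $C^2$ diffeomorphism, and $K'(w)$ has positive definite symmetric part. Moreover, $M_rx=(K+rI)^{-1}x$ is $C^2$ in $(r,x)$. Define

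$$h_r(w,\eta)=\tfrac12\|M_r(Kw+\eta+rw)\|^2-\tfrac12\|w\|^2.\tag{12}$$

Then

$$h_r(w,0)=0,\qquad\nabla_\eta h_r(w,0)=a_r(w):=(K'(w)^*+rI)^{-1}w.\tag{13}$$

**Lemma 3.3** *Assume Condition 3.2. Let $U$ be an open ball on which $\langle K'(w)\xi,\xi\rangle\ge\mu\|\xi\|^2$ for all $\xi$. Let $\eta:\mathbb R^d\to\mathbb R^d$ be a nonzero map with compact support in $U$ and Lipschitz constant less than $\mu$.*

*Then $N=(K+\eta)^{-1}$ is a continuous monotone map on $\mathbb R^d$, has a zero, and differs from $M$. If $h_r(w,\eta(w))=0$ for all $w$, then $\psi_r^N=\psi_r^M$.*

*Proof* For $\xi\ne0$, the locally Lipschitz function $t\mapsto\langle(K+\eta)(w+t\xi),\xi\rangle$ has positive derivative almost everywhere. Hence $K+\eta$ is strictly monotone, and in particular injective. It is proper, since it equals $K$ outside a compact set. By invariance of domain it is a homeomorphism of $\mathbb R^d$, which gives the first assertions.

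For any $x$, the vector $w=N_rx$ satisfies $x=Kw+\eta(w)+rw$. Therefore $\psi_r^M(x)-\psi_r^N(x)=r^2h_r(w,\eta(w))$. □

Such an $N$ is the operator of the bifunction $\langle Nx,y-x\rangle$, which satisfies (A1)–(A4).

**Lemma 3.4** *Let $\Phi(w,\eta)\in\mathbb R^m$ be $C^2$ near $(\bar w,0)\in\mathbb R^d\times\mathbb R^d$, with $\Phi(w,0)=0$. Suppose that $L=D_\eta\Phi(\bar w,0)$ is surjective and that $0\ne e\in\ker L$.*

*Then, for every sufficiently small ball $U$ centered at $\bar w$ and all small $\varepsilon>0$, there are $C^1$ maps $\eta_\varepsilon$ with compact support in $U$ such that $\Phi(w,\eta_\varepsilon(w))=0$ on $U$. Moreover, $\eta_\varepsilon\to0$ in $C^1$ as $\varepsilon\to0$, and $\eta_\varepsilon(w)/\varepsilon\to e$ as $(w,\varepsilon)\to(\bar w,0)$.*

*Proof* The implicit function theorem gives a $C^2$ map $\zeta(w,t)\in(\ker L)^\perp$ with

$$\Phi(w,te+\zeta(w,t))=0,\qquad\zeta(w,0)=0,\qquad\partial_t\zeta(\bar w,0)=0.$$

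Choose $\beta\in C_c^\infty(U)$ with $\beta(\bar w)=1$. Put $\eta_\varepsilon(w)=\varepsilon\beta(w)e+\zeta(w,\varepsilon\beta(w))$ on $U$, and extend it by zero. □

**Theorem 3.5** *Let $d\ge2$.*

1. *If $M:\mathbb R^d\to\mathbb R^d$ is monotone and $C^2$, then for almost every $Q\in\mathcal P_+$ the operator $M^Q$ is not determined by any set of fewer than $d$ parameters.*
2. *For any distinct $r_1,\dots,r_d>0$ there are a smooth strongly monotone operator $M_*$, a closed ball $\mathcal B$ and $\delta>0$ with the following property. No operator $M$ satisfying Condition 3.2 and $\|M-M_*\|_{C^2(\mathcal B)}<\delta$ is determined by $\{r_1,\dots,r_d\}$.*

*Statement 2 applies to $M_*^Q$ for all small $Q\in\mathcal P_+$. Hence Theorem 3.1(1) is false with $d$ parameters.*

*Proof of statement 1* Put $\bar w=M(0)+\nabla Q(0)$ and $B=M'(0)^*+\nabla^2Q(0)$. The determinant

$$\det[\bar w,B\bar w,\dots,B^{d-1}\bar w]$$

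is a polynomial in the coefficients of $Q$. It is not the zero polynomial: take $\bar w=(1,\dots,1)$ and $\nabla^2Q(0)=t\operatorname{diag}(1,\dots,d)$ with $t$ large. So, for almost every $Q\in\mathcal P_+$, the determinant is nonzero and $M^Q$ satisfies Condition 3.2. We use (12)–(13) for $M^Q$, so that $a_r(\bar w)=B(I+rB)^{-1}\bar w$.

Let $r_1,\dots,r_m$ be distinct, with $1\le m<d$, and suppose that $\sum_ib_ia_{r_i}(\bar w)=0$. Then $p(B)\bar w=0$ for

$$p(t)=\sum_ib_i\prod_{j\ne i}(1+r_jt).$$

Since $\deg p<d$, we get $p=0$. Evaluating at $t=-1/r_i$ gives $b_i=0$.

Thus the $\eta$-derivative of $\Phi=(h_{r_1},\dots,h_{r_m})$ at $(\bar w,0)$ is surjective. Its kernel is nontrivial because $m<d$. Lemmas 3.4 and 3.3 now give an operator $N\ne M^Q$ with the same $m$ residual functions.

*Proof of statement 2* Let $h=(h_{r_1},\dots,h_{r_d})$. We construct a second solution branch of $h(w,\eta)=0$ that meets the branch $\eta=0$ along the boundary of a small region. We then switch branches inside that region.

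*Step 1. A model operator.* Let $\Lambda=\operatorname{diag}(1,\dots,d)$, $\bar w=(0,1,\dots,1)$ and $\xi=w-\bar w$. Near $\bar w$, define

$$Kw=\Lambda w+\kappa(\xi)e_2,\qquad\kappa(\xi)=\tfrac12(\xi_1^2+\xi_2^2)+\xi_1\|\xi\|^2.\tag{14}$$

To define $K$ globally, multiply $\kappa$ by $\chi(\xi/\rho)$, where $\chi\in C_c^\infty$ equals $1$ near the origin. The product has gradient $O(\rho)$. For small $\rho$, the map $K$ is therefore smooth, Lipschitz and strongly monotone, and so is $K^{-1}$.

Put

$$c_j=\Big(\frac1{j+r_1},\dots,\frac1{j+r_d}\Big),\qquad j=1,\dots,d.$$

These vectors form a basis of $\mathbb R^d$, since Cauchy matrices are invertible. By (13),

$$D_\eta h(\bar w,0)e_1=0,\qquad D_\eta h(\bar w,0)e_j=c_j\quad(j\ge2).\tag{15}$$

The point $M_r(K\bar w+te_1+r\bar w)=\bar w+\xi$ is found from $(\Lambda+rI)\xi+\kappa(\xi)e_2=te_1$. This gives

$$\xi_1=\frac t{1+r},\qquad\xi_2=-\frac{\xi_1^2}{2(2+r)}+O(t^3),\qquad\xi_j=0\quad(j\ge3).$$

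Hence $h_r(\bar w,te_1)=\xi_2+\frac12\|\xi\|^2=\frac{t^2}{2(1+r)(2+r)}+O(t^3)$, that is,

$$h(\bar w,te_1)=\tfrac12t^2(c_1-c_2)+O(t^3).\tag{16}$$

*Step 2. The matrix $D_\eta h(w,0)$ is invertible for $w\ne\bar w$ near $\bar w$.* Near $\bar w$, the matrix $K'(w)$ has simple real eigenvalues $\lambda_j$ close to $j$, with eigenvectors $u_j$ close to $e_j$. By (13),

$$\langle a_{r_i}(w),u_j\rangle=\frac{\langle w,u_j\rangle}{\lambda_j+r_i}.$$

Using a Cauchy matrix again, it suffices to show that $\langle w,u_j\rangle\ne0$ for every $j$. For $j\ge2$ this number is close to $1$. For $j=1$ we have $\lambda_1=1$ and may take

$$u_1=(1+\partial_2\kappa)e_1-(\partial_1\kappa)e_2.$$

Since $\partial_1\kappa=\xi_1+\|\xi\|^2+2\xi_1^2$ and $\partial_2\kappa=\xi_2+2\xi_1\xi_2$, we obtain

$$\langle w,u_1\rangle=-(1+\xi_2)\|\xi\|^2-2\xi_1^2,$$

which is negative for small $\xi\ne0$.

*Step 3. The second branch.* For $t\in\mathbb R$ and $\zeta\in e_1^\perp$, define

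$$E(w,t,\zeta)=\int_0^1D_\eta h\big(w,st(e_1+\zeta)\big)(e_1+\zeta)\,ds.$$

Then $h(w,t(e_1+\zeta))=tE(w,t,\zeta)$. By (15) and (16), at $(\bar w,0,0)$ we have

$$E=0,\qquad\partial_tE=\tfrac12(c_1-c_2),\qquad\partial_{\zeta_j}E=c_j\quad(j\ge2).\tag{17}$$

The implicit function theorem gives smooth functions $t(w)$ and $\zeta(w)$ that solve $E=0$ near $\bar w$ and vanish at $\bar w$. Put

$$\eta(w)=t(w)\big(e_1+\zeta(w)\big),\qquad\text{so that}\qquad h(w,\eta(w))=0.$$

If $t(w)=0$, then $E=0$ reads $D_\eta h(w,0)(e_1+\zeta(w))=0$, and Step 2 forces $w=\bar w$. A punctured ball is connected because $d\ge2$. Thus $t$ has a constant sign $\sigma\in\{1,-1\}$ on a punctured ball about $\bar w$. It follows that $\nabla t(\bar w)=0$, and so $\eta'(\bar w)=0$.

We can therefore fix a small open ball $U$ centered at $\bar w$ such that:

- (a) $\sigma t>0$ on $\partial U$;
- (b) on $\overline U$, we have $\|\eta'\|<\frac12$ and the symmetric part of $K'$ exceeds $\frac12I$;
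- (c) $D_{(t,\zeta)}E$ is invertible along the branch over $\overline U$.

A $C^2$-small change of $K$ on a large ball changes $E$ by a $C^1$-small amount near this compact branch. By (c), the branch persists and changes by a $C^1$-small amount, so (a)–(c) persist.

*Step 4. Switching branches.* Replace $K$ by $K_\varepsilon w=Kw+\varepsilon\xi_1e_2$. By (13), the corresponding function $E_\varepsilon$ satisfies

$$E_\varepsilon(\bar w,0,0)=-\varepsilon(c_1-c_2).$$

Together with (17), this gives $t_\varepsilon(\bar w)=2\varepsilon+o(\varepsilon)$. Fix a small $\varepsilon$ of sign $-\sigma$, and put $M_*=K_\varepsilon^{-1}$. Its branch satisfies (a)–(c) and also

- (d) $\sigma t(\bar w)<0$.

By the persistence noted in Step 3, properties (a)–(d) hold for every $M$ that satisfies Condition 3.2 and is sufficiently $C^2$-close to $M_*$ on a large ball $\mathcal B$. For such an $M$, let

$$W=\{w\in U:\sigma t(w)<0\}.$$

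By (a) and (d), the set $W$ is nonempty and $\overline W\subset U$. The map $\eta$ is nonzero on $W$ and vanishes on $\partial W$. Let $\tilde\eta$ equal $\eta$ on $W$ and zero elsewhere. By (b), its Lipschitz constant is less than $\frac12$. Also $h(w,\tilde\eta(w))=0$ for all $w$. Lemma 3.3 gives $N\ne M$ with the same $d$ residual functions. □

We now turn to $\omega_r$. If $A$ is surjective, then $\omega_r^M$ carries the same information as $\psi_r^M$. Otherwise, even the whole family can be insufficient.

**Theorem 3.6** *Assume Condition 3.2, and let $A:H_1\to\mathbb R^d$ be bounded, linear and nonzero. Suppose that $T_{\bar r}^MA\bar x\notin\operatorname{ran}A$ for some $\bar x$ and $\bar r>0$. Then there is a continuous monotone map $N$ such that $\omega_r^N=\omega_r^M$ for every $r>0$, while*

$$A^*(I-T_{\bar r}^N)A\bar x\ne A^*(I-T_{\bar r}^M)A\bar x.$$

*Proof* The vector $\bar w=M_{\bar r}A\bar x$ is not in $\operatorname{ran}A$. Choose $\nu\perp\operatorname{ran}A$ with $\langle\nu,\bar w\rangle\ne0$. Near $(\bar w,0)$, define

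$$\varrho(w,\eta)=-\frac{\langle\nu,Kw+\eta\rangle}{\langle\nu,w\rangle},\qquad\Phi(w,\eta)=h_{\varrho(w,\eta)}(w,\eta).$$

Since $K\bar w+\bar r\bar w=A\bar x$, we have $\varrho(\bar w,0)=\bar r$. By (13), $\Phi(w,0)=0$ and $\nabla_\eta\Phi(\bar w,0)=a_{\bar r}(\bar w)\ne0$.

There is $u\perp\bar w$ with $A^*u\ne0$, since otherwise $\operatorname{ran}A=\mathbb R\bar w$. The nonzero vector $e=(K'(\bar w)+\bar rI)u$ is orthogonal to $a_{\bar r}(\bar w)$. Take $\eta_\varepsilon$ from Lemma 3.4 and $N=(K+\eta_\varepsilon)^{-1}$ from Lemma 3.3.

For any $x$ and $r$, the vector $w=N_rAx$ satisfies

$$Kw+\eta_\varepsilon(w)+rw=Ax.\tag{18}$$

If $w\notin U$, then $w=M_rAx$. If $w\in U$, pairing (18) with $\nu$ gives $r=\varrho(w,\eta_\varepsilon(w))$, and $\Phi=0$ gives $\|M_rAx\|=\|w\|$. Thus $\omega_r^N=\omega_r^M$.

For $(x,r)=(\bar x,\bar r)$, equation (18) gives

$$w=M_{\bar r}\big(A\bar x-\eta_\varepsilon(w)\big)=\bar w-\varepsilon u+o(\varepsilon).$$

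Hence $A^*w\ne A^*\bar w$ for small $\varepsilon$. □

Nonsmooth regularizers behave quite differently. Let $\mathcal L(H)$ be the set of convex Lipschitz functions $Q:H\to\mathbb R$ with $Q(0)=0$. It is a complete metric space under the distance $\operatorname{Lip}(Q_1-Q_2)$.

**Theorem 3.7** *Let $M$ be maximal monotone on a separable Hilbert space $H$. For all $Q$ outside a meagre subset of $\mathcal L(H)$ and for every $r>0$:*

1. *$\nabla\psi_r^{M^Q}=I-T_r^{M^Q}$ on a dense open subset of $H$;*
2. *$M^Q$ is determined by $\{r\}$.*

*Suppose also that a separable $H_1$, a bounded linear $A:H_1\to H$ and positive numbers $r_1,r_2,\dots$ are given. Then the meagre set can be chosen so that, for each $k$, the identity $\nabla\omega_{r_k}^{M^Q}=A^*(I-T_{r_k}^{M^Q})A$ holds on a dense open subset of $H_1$.*

*Proof* For $a\in H$ and $r>0$, let $\mathcal U(a,r)$ be the set of $Q$ for which $T_r^{M^Q}$ is constant near $a$. We claim that its interior is dense.

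Fix $Q$ and $\varepsilon>0$, and put $z=T_r^{M^Q}a$. Write $(a-z)/r=p+q$ with $p\in Mz$ and $q\in\partial Q(z)$. Let

$$Q_1=Q+\varepsilon\big(\|\cdot-z\|-\|z\|\big).$$

Every $Q_2\in\mathcal L(H)$ with $\operatorname{Lip}(Q_2-Q_1)<\varepsilon/2$ satisfies

$$Q_2(y)-Q_2(z)\ge\langle q,y-z\rangle+\tfrac\varepsilon2\|y-z\|,\quad\forall y\in H.$$

So $\partial Q_2(z)$ contains the ball of radius $\varepsilon/2$ about $q$. By (6), $T_r^{M^{Q_2}}=z$ on the ball of radius $r\varepsilon/2$ about $a$. Since $\operatorname{Lip}(Q_1-Q)\le\varepsilon$, the claim follows.

Let $(a_j)$ be dense in $H$. The complement of $\bigcap_j\mathcal U(a_j,1)$ is meagre. Take $Q$ in this intersection and write $T_r=T_r^{M^Q}$. Then $T_1$ is locally constant on a dense open set. By (6), the map $\Theta_r=T_1+r(I-T_1)$ is a homeomorphism of $H$, with inverse $T_r+r^{-1}(I-T_r)$, and $T_r\circ\Theta_r=T_1$. Hence every $T_r$ is locally constant on a dense open set.

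Differentiating on that set gives statement 1. Condition (7) holds there too, so Lemma 2.3 and continuity give statement 2. For the last assertion, intersect also with the sets $\mathcal U(Ab_j,r_k)$, where $(b_j)$ is dense in $H_1$. □

## 4 Examples and applications

The first two examples show that the exceptional sets in our theorems cannot be dropped.

**Example 4.1** Identify $\mathbb R^2$ with $\mathbb C$, and let $M_\pm x=(1\pm i)x$. Both operators are strongly monotone, and

$$\psi_r^{M_+}(x)=\psi_r^{M_-}(x)=\frac{r^2\|x\|^2}{(1+r)^2+r^2},\quad\forall r>0.$$

So no set of parameters determines $M_+$, and $Q=0$ is exceptional for it in Theorems 3.1 and 3.7.

**Example 4.2** Let $M=I$ on any Hilbert space. If $\psi_r^N=\psi_r^M$ and $w\in Ny$, then $\|y+rw\|=(1+r)\|w\|$, that is,

$$\|y-w\|^2+2(1+r)\langle y-w,w\rangle=0.$$

Two values of $r$ force $w=y$. Thus two parameters determine $I$ in every dimension, and for $d\ge3$ it is exceptional in Theorem 3.5(1).

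### 4.1 Application to the optimization problem

Let $P$ be proper, convex and lower semicontinuous on $\mathbb R^d$, and fix $d+1$ distinct parameters. By Theorem 3.1, for almost every $Q\in\mathcal P_+$, any equilibrium problem sharing these residual functions with $\min(P+Q)$ has the operator $\partial(P+Q)$. In the results based on (5), the second problem is assumed to have a potential. Here that is part of the conclusion.

The additional data are needed. Let $P$ be finite and $C^2$, and let $d\ge2$. For almost every $Q$ and any $d-1$ parameters, the proof of Theorem 3.5(1) gives a different continuous monotone operator that has a zero and the same residual functions. By [6], that operator is not a subdifferential.

### 4.2 Application to the approximation of split problems

In finite dimensions, determination implies a convergence criterion.

**Corollary 4.3** *Let $M$ be a maximal monotone operator on $\mathbb R^d$ that is determined by a nonempty set $R$. Let $N^k$ be maximal monotone, with $\psi_r^{N^k}\to\psi_r^M$ pointwise for each $r\in R$. Then $T_r^{N^k}\to T_r^M$ uniformly on bounded sets for every $r>0$.*

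*Proof* Fix $r_0\in R$. The maps $T_{r_0}^{N^k}$ are firmly nonexpansive and bounded at the origin. By the Arzelà–Ascoli theorem and Lemma 2.1, every subsequence has a further subsequence converging to $T_{r_0}^N$ for some maximal monotone $N$.

Along this subsequence, (6) shows that each point of the graph of $N$ is a limit of points of the graphs of $N^k$. Using (6) again, together with nonexpansiveness, we get $T_r^{N^k}\to T_r^N$ uniformly on bounded sets for every $r$. Hence $\psi_r^N=\psi_r^M$ for $r\in R$, and so $N=M$. □

Consider now the SEP (1)–(2) with $H_1=\mathbb R^d$ and a known surjective $A$, and fix $d+1$ distinct parameters. Apply Theorem 3.1 to $f$ and to $g$, each in its own space. For almost every pair of polynomial regularizers, the functions (3) at these parameters determine both fields (4) for all $r$. They therefore determine the step size of [2] and the solution set of the regularized problem. By Corollary 4.3, if these finitely many scalar functions of approximating problems converge pointwise to those of the regularized problem, then both fields converge.

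## 5 Conclusions

The residual vector of an equilibrium resolvent need not be the gradient of its residual function, but after generic regularization it can still be recovered from scalar data. In $\mathbb R^d$, any $d+1$ prescribed parameters suffice after almost every convex polynomial regularization of degree at most $2d+2$, and this number is optimal for $d\ge2$. After a Baire-generic Lipschitz convex regularization, one parameter suffices in every separable Hilbert space.

Two questions remain open. We have not described the exceptional regularizers in Theorem 3.1. Also, for a $C^2$ monotone operator with $d\ge2$ and almost every regularizer in $\mathcal P_+$, the least number of determining parameters is $d$ or $d+1$, and we have no criterion for deciding which.
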